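# Mean–Variance Reinforcement Learning beyond Black–Scholes: A Reduction to Regression and the Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time mean–variance portfolio selection when returns follow an unknown Itô semimartingale. The market may have factors, stochastic volatility, jumps and path dependence, and the agent sees a single, possibly non-stationary, price path. Given a bound $\rho$ on instantaneous Sharpe ratios and on the risk that policies take, we reduce learning the optimal dynamic policy to weighted least-squares regression over an arbitrary policy class. The algorithm uses no model, critic or exploration, and it runs in polynomial time for linear classes. With continuous prices and $K$ candidate policies, one of them optimal, its Sharpe-ratio regret over $N$ episodes of length $T$ is at most of order
$$\log K\cdot\exp\sqrt{8\rho^2T\log(N/\log K)}.$$
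We prove that this is optimal up to a constant factor, even among algorithms that are given the $K$ candidate models in full. We also determine the optimal regret exponent for Hölder-smooth policies.

## 1 Introduction

This paper asks how fast an investor with no model of the market can learn a dynamically mean–variance (MV) efficient strategy. The classical solution (Zhou and Li, 2000) takes the market coefficients as inputs and is sensitive to errors in them. Reinforcement learning (RL) aims to learn the strategy directly. Huang, Jia and Zhou (2024), henceforth HJZ, gave this approach its first regret guarantee. In a Black–Scholes market, their actor–critic algorithm loses a cumulative Sharpe ratio of order at most $\sqrt N$ over $N$ episodes, up to logarithms. Their main open problem is a regret analysis for broad classes of markets, such as those with jumps or stochastic volatility, using general function approximators.

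Four difficulties appear outside Black–Scholes. The optimal policy contains a hedging demand, which depends on the law of the whole future. The objective is not convex in the policy. Much of the risk of an MV strategy lies on paths that the data rarely show. Finally, factors cannot be reset, so episodes are neither independent nor identically distributed.

We make three contributions. First, we reduce the problem to regression. After each episode the agent regresses the constant 1 on portfolio returns. Each instant is weighted by, essentially, the exponential of minus the variance that her current policy went on to realize. We prove that this step is a global contraction toward the optimal policy, hedging demand included (Theorem 1). Hence any low-regret regression method learns the optimal policy (Theorem 2). Only that one policy has to be approximable. No function class is needed for the coefficients or for any value function.

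Second, we convert policy error into Sharpe-ratio regret (Theorem 3). If the optimal policy is linear in $p$ features, a polynomial-time algorithm has regret $pN^{o(1)}$, with or without jumps. The constants do not depend on the number of stocks or factors.

Third, for continuous prices we prove matching lower bounds (Theorem 4). The minimax regret for $K$ candidates is the expression in the abstract. Thus no polylogarithmic bound holds uniformly over factor markets, even when $K=2$. Moreover, knowing the candidate models, and not merely their policies, improves the worst-case regret by at most a constant factor.

These results assume bounded instantaneous Sharpe ratios and policy risk. Without such bounds, a simpler but computationally expensive method still has sublinear regret under a moment condition (Proposition 1).

### Related Literature

**RL for continuous-time MV problems.** The framework is due to Wang and Zhou (2020) and Jia and Zhou (2022). Gao, Li and Zhou (2024) extend it to jumps, and Li, Wang and Zhou (2026) to no-shorting constraints. For Black–Scholes markets, Chen, Yu and Zhao (2026) obtain a nearly inverse-linear rate with a model-based method. The closest work beyond Black–Scholes is Cheng, Chen and Wang (2026). They prove local convergence in a correctly specified parametric stochastic volatility model, using independent paths. They also treat discrete observations, which we do not. Tang and Zhou (2024) and Blanchet, Hao and Xu (2026) bound regret in other diffusion control problems.

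**Quadratic hedging.** We describe the optimum by the adjustment process of Schweizer (1996) and the opportunity process of Černý and Kallsen (2007). The latter show that the problem becomes myopic under an "opportunity-neutral" measure. For continuous prices, our weight at the optimal policy is proportional to the density of that measure. Our contribution is that weights computed from a wrong policy still give a contraction, and that it survives restriction to any policy class. Regressing 1 on returns is due, in the static case, to Britten-Jones (1999). Exponential time weights are a standard device for backward equations (El Karoui, Peng and Quenez, 1997). Bender and Denk (2007) combine Picard iteration with regression when the model is known.

**Online learning.** Foster and Rakhlin (2020) reduce contextual bandits to online regression, and we follow that pattern. Our regression subroutines are known: exponential weights (Kivinen and Warmuth, 1999; Audibert, 2009) and the online Newton step (Hazan, Agarwal and Kale, 2007). The impossibility theorem of Even-Dar, Kearns and Wortman (2006) concerns a different quantity, the realized Sharpe ratio of an adversarial reward sequence.

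Section 2 formulates the problem and Section 3 develops the regression. Section 4 gives the algorithm and the regret bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Mean–Variance Portfolio Choice in a General Market

### 2.1 The market and the agent

The filtration $(\mathcal F_t)$ is the agent's information and satisfies the usual conditions. Time is cut into consecutive episodes of length $T$, and we assume no relation between their laws. We describe one episode, with its clock running from $0$ to $T$. We write $\mathbb E_0$ for expectation given the information at its start.

Let $R$ be the vector of cumulative returns of the discounted stock prices. It is a locally square-integrable semimartingale with drift $\int\mu_t\,dt$, and its quadratic variation $[R]$ has compensator $\int\Sigma_t\,dt$. The agent is a price taker.

A predictable portfolio $u$, in discounted dollars, earns $R^u=\int u^\top dR$. It is *admissible* if $\mathbb E_0\sup_t|R^u_t|^2<\infty$. Its gain $G=R^u_T$ has Sharpe ratio
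$$\mathrm{SR}(G)=\mathbb E_0G\big/\sqrt{\operatorname{Var}_0G},\qquad \mathrm{SR}(0)=0.$$
Let $\mathrm{SR}^*$ be the supremum over all admissible portfolios.

A *policy* is a predictable process $a$ such that $R^a$ is locally square integrable. At wealth $x_{t-}$ it holds $u_t=-a_t(x_{t-}-w)$, where $w>x_0$ is the Lagrange multiplier of the mean constraint. HJZ use constant $a$. The gain is $(w-x_0)(1-X^a_T)$, where
$$dX^a=-X^a_-\,dR^a,\qquad X^a_0=1.$$
The Sharpe ratio does not depend on $w$, so we take $w-x_0=1$.

### 2.2 The oracle

We write $\simeq$ between differentials that differ by that of a local martingale.

**Assumption 1.** In each episode there are a semimartingale $L$ with $0<L\le1=L_T$ and a policy $a^*$ with $\mathbb E_0\sup_t|X^{a^*}_t|^2<\infty$ such that, for every policy $b$,
$$dL\simeq L\,d[R^{a^*}],\qquad L_-\,dR^b+d[L,R^b]\simeq L\,d[R^b,R^{a^*}].\tag{1}$$

This is the stochastic Riccati equation of the MV problem. Černý and Kallsen (2007) construct $(L,a^*)$ whenever there is an equivalent $\sigma$-martingale measure with square-integrable density. We ask in addition for integrability of the oracle's gains. Lemma 1 verifies that $a^*$ attains $\mathrm{SR}^*$.

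### 2.3 The learning problem

The agent has a class $\Pi$ of policies. Fix $\rho,s_0>0$, and let $\mathcal A$ be the convex, symmetric set of policies with
$$a^\top\Sigma a\le\rho^2,\qquad |a^\top\Delta R|\le1.$$

**Assumption 2.** In each episode, $(v^\top\mu)^2\le\rho^2\,v^\top\Sigma v$ for all vectors $v$, $\ \Pi\cup\{a^*\}\subset\mathcal A$, and $\mathrm{SR}^*\ge s_0$. The agent knows $\rho$.

HJZ need similar knowledge, since their hyperparameter $\phi_3$ must exceed the squared instantaneous Sharpe ratio. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\rho,T,s_0$.

If the agent's gain in episode $n$ is $G_n$, her regret is
$$\mathrm{Reg}_N=\mathbb E\sum_{n=1}^N\big(\mathrm{SR}^*_n-\mathrm{SR}(G_n)\big).$$
The benchmark is the oracle who knows the market, whether or not $a^*\in\Pi$.

*Example 1.* Take the factor model of HJZ, $dR=\mu(t,F)dt+\sigma(t,F)dW$ and $dF=\iota(t,F)dt+\nu(t,F)dW$. Suppose the coefficients are smooth and bounded with bounded derivatives, and $\sigma\sigma^\top,\nu\nu^\top$ are uniformly positive definite. With $L=e^{f(t,F)}$, (1) becomes a semilinear parabolic equation whose solution has bounded gradient (Ladyzhenskaya, Solonnikov and Ural'ceva, 1968, Theorem V.8.1). So $a^*=\Sigma^{-1}(\mu+\sigma\nu^\top\nabla f)$ lies in $\mathcal A$ for some $\rho$.

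*Example 2.* A simple optimal policy does not imply a simple market. Take one stock, a constant $\phi$ and any bounded volatility process $\sigma$ in a Brownian filtration. Put $L_t=\mathbb E[\exp(-\phi^2\int_t^T\sigma^2ds)\mid\mathcal F_t]$ and write $d[L,W]=L\chi\,dt$. If $dR=(\phi\sigma^2-\sigma\chi)dt+\sigma dW$, then (1) holds with $a^*\equiv\phi$. A one-parameter class thus serves an infinite-dimensional family of markets.

## 3 Foundation of the Algorithm

### 3.1 Realized variance in place of a critic

For $a\in\mathcal A$ define
$$D^a_t=\exp\big([R^a]^c_t-[R^a]^c_T\big)\prod_{t<s\le T}\big(1-(\Delta R^a_s)^2\big),$$
where the superscript $c$ denotes the continuous part. This process is observable at the end of the episode. It is increasing, takes values in $[0,1]$, and satisfies $dD^a=D^a\,d[R^a]$ and $D^a_T=1$.

A Monte Carlo critic would restart $X^a$ at time $t$ and square its terminal value, which gives an unbounded quantity. The weight $D^a_t$ is the product of the terminal values of $X^a$ and $X^{-a}$, both restarted at $t$. In this product the first-order noise cancels. The weight does not estimate the value of a general policy, but it is unbiased at the optimum: $\mathbb E[D^{a^*}_t\mid\mathcal F_t]=L_t$ by Lemma 2.

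### 3.2 Policy improvement by regression

Set $\beta=600\kappa\rho^2$ with $\kappa=e^{\rho^2T}$. For continuous prices, $\kappa=1$ also works. For $a,b\in\mathcal A$ define the loss
$$\ell(a;b)=\int_0^Te^{\beta t}D^a_t\,d\big([R^b]-2R^b\big)_t.\tag{2}$$
The weight looks into the future, so such integrals are defined by parts:
$$\int_0^Te^{\beta t}D^a\,dH:=Z_T-\int_0^TZ_-\,dD^a,\qquad Z_t=\int_0^te^{\beta s}dH_s.\tag{3}$$
On a time grid with returns $r_i$, the loss reads
$$\sum_ie^{\beta t_i}\prod_{j>i}\big(1-(a_j^\top r_j)^2\big)\,\big\{(1-b_i^\top r_i)^2-1\big\}.$$
It is a weighted least-squares criterion, convex and quadratic in $b$.

We measure policy errors by
$$\|h\|^2=\mathbb E_0\int_0^Te^{\beta t}L_t\,d[R^h]_t.$$
By Lemma 2, this is within constant factors of $\mathbb E_0\int_0^Th^\top\Sigma h\,dt$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $a,b\in\mathcal A$,*
$$\Big|\,\mathbb E_0\big[\ell(a;b)-\ell(a;a^*)\big]-\|b-a^*\|^2\,\Big|\le\tfrac12\,\|a-a^*\|\,\|b-a^*\|.$$

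In particular, let $b$ minimize $\mathbb E_0\,\ell(a;\cdot)$ over any class that contains $a^*$. Then $\|b-a^*\|\le\frac12\|a-a^*\|$. The class need not be convex, and $a$ need not be close to $a^*$.

## 4 A Provably Efficient Algorithm for General Markets

### 4.1 The algorithm

**Algorithm 1.** For $n=1,\dots,N$:

1. Trade with the current policy $a_n$ during episode $n$.
2. Form the loss $\ell_n(\cdot)=\ell(a_n;\cdot)$ from the observed returns.
3. Pass $\ell_n$ to a regression rule, which returns $a_{n+1}\in\mathcal A$.

We analyze three rules. The step size $\eta$ is a sufficiently small constant depending only on $\rho$ and $T$.

**(a) Exponential weights**, for $|\Pi|=K\ge2$. Put $a_n=\sum_{b\in\Pi}\pi_n(b)\,b$, with $\pi_n(b)\propto\exp(-\eta\sum_{i<n}\ell_i(b))$.

**(b) Online Newton step**, for $\Pi=\{\sum_{j\le p}\theta_j\psi_j:\theta\in\Theta\}$. Here $\psi_j\in\mathcal A$, and $\Theta$ is a closed convex subset of the unit ball, such as the $\ell_1$ ball. Let $g_n$ be the gradient of $\ell_n$ at the current parameter $\theta_n$, and let $A_n=I+\sum_{i\le n}g_ig_i^\top$. Then $\theta_{n+1}$ is the projection of $\theta_n-\eta^{-1}A_n^{-1}g_n$ onto $\Theta$ in the $A_n$-norm. An episode costs $O(p)$ path integrals and one convex quadratic program.

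**(c) Batch least squares**, for $|\Pi|=K\ge2$. Use one policy throughout episodes $2^k,\dots,2^{k+1}-1$. Then switch to a minimizer over $\Pi$ of the total loss in those episodes. This makes at most $\log_2N$ calls to a least-squares solver. For this rule only, we assume that episodes are i.i.d. and that policies in $\Pi$ use only the current episode's data.

### 4.2 Convergence rate

Let $\|\cdot\|_n$ be the norm of episode $n$, and put
$$\mathrm{Err}_N=\sum_{n\le N}\mathbb E\|a_n-a^*\|_n^2,\qquad \mathrm{App}_N(b)=\sum_{n\le N}\mathbb E\|b-a^*\|_n^2.$$

**Theorem 2.** *Under Assumptions 1 and 2, for every regression rule and every $b\in\Pi$,*
$$\mathrm{Err}_N\le4\,\mathbb E\sum_{n\le N}\big(\ell_n(a_n)-\ell_n(b)\big)+5\,\mathrm{App}_N(b).\tag{4}$$
*Moreover,*
$$\mathrm{Err}_N\le C\Big(\inf_{b\in\Pi}\mathrm{App}_N(b)+\mathfrak C\Big),$$
*where $\mathfrak C=\log K$ for rule (a), $\mathfrak C=p\log(2N)$ for rule (b), and $\mathfrak C=\log K\log(2N)$ for rule (c).*

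This is the usual trade-off between approximation and estimation in supervised learning. For a neural network with $p$ weights stored to $r$ bits, $\log K\le pr$.

### 4.3 Upper bound on the Sharpe-ratio regret

Define
$$\omega(\varepsilon)=\varepsilon\exp\sqrt{8\rho^2T\log^+(1/\varepsilon)}.$$
Note that $\omega(C\varepsilon)\le C\omega(\varepsilon)$ for $C\ge1$.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $\mathrm{Err}_N\le N\varepsilon$. Then $\mathrm{Reg}_N\le C_\delta N\varepsilon^{1-\delta}$ for every $\delta\in(0,1)$. If prices are continuous, then*
$$\mathrm{Reg}_N\le CN\omega(\varepsilon).$$

Theorems 2 and 3 give the following bounds.

- **Finite classes.** If $a^*\in\Pi$ and prices are continuous, rule (a) has regret at most $CN\omega(\log K/N)$.

- **Linear classes.** If $a^*\in\Pi$, rule (b) has regret $pN^{o(1)}$, with or without jumps. No conditioning of the features is required.

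- **Smooth policies.** Suppose prices are continuous, $\Sigma$ is bounded, and $a^*_t=f(t,F_t)$, with $F_t\in[0,1]^m$ and $f$ in a known $s$-Hölder ball. This ball has a uniform $\delta$-net with $\log K=O(\delta^{-(m+1)/s})$ (Kolmogorov and Tikhomirov, 1959). Multiply each element $b$ by $1\wedge\rho(b^\top\Sigma b)^{-1/2}$, where $\Sigma$ is read off $[R]$. This puts it in $\mathcal A$ without increasing its distance to $a^*$. With $\delta=N^{-s/(2s+m+1)}$, rule (a) has regret $N^{(m+1)/(2s+m+1)+o(1)}$.

### 4.4 Matching lower bounds

In the next theorem, an algorithm may use any admissible portfolios. It may randomize, adapt within an episode, and know the family of markets.

**Theorem 4.** *The following hold for diffusion markets with i.i.d. episodes that satisfy Assumptions 1 and 2 and have $\mathrm{SR}^*=(e^{\rho^2T}-1)^{1/2}$.*

*(i) For all $K\ge2$ and $N\ge C\log K$, there are $K$ one-stock markets such that every algorithm has*
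$$\mathrm{Reg}_N\ge cN\omega(\log K/N)=c\log K\cdot\exp\sqrt{8\rho^2T\log(N/\log K)}$$
*in at least one of them.*

*(ii) Fix $s>0$ and $m\ge1$. For large $N$, every algorithm has $\mathrm{Reg}_N\ge c_{s,m}N^{(m+1)/(2s+m+1)}$ in some two-stock market where $a^*_t=f(t,F_t)$, $F_t\in[0,1]^m$, and $f$ lies in a fixed $s$-Hölder ball.*

As usual in minimax bounds, the markets depend on $N$. Part (i) shows that rule (a) is optimal up to a constant. With $K=2$, it also shows that rule (b) with two features is optimal up to a factor $\log N$.

The proof explains the form of $\omega$. The cost of confusing two markets is at least of the order of the squared Hellinger distance between them *with their drifts reversed* (Lemma 4). An event of probability $\varepsilon$ in the data can have probability of order $\omega(\varepsilon)$ after the reversal.

### 4.5 Markets with unbounded coefficients

Assumption 2 excludes unbounded volatility and unbounded jumps. These can be handled by aggregating stop-loss strategies, at the price of tracking the wealth of every policy separately. In episode $n$, put
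$$\bar X^*_n=\sup_t|X^{a^*}_t|,\qquad J_n=1+\max_{b\in\Pi}\sup_t|b_t^\top\Delta R_t|.$$

**Proposition 1.** *Let Assumption 1 hold, with $a^*\in\Pi$, $|\Pi|=K\ge2$, and $\mathrm{SR}^*_n$ in a fixed compact subset of $(0,\infty)$. Suppose $\sup_n\mathbb E[(\bar X_n^*)^q+J_n^q]<\infty$ for some $q>2$. Then an algorithm that knows only $\Pi$, $q$ and $N$ has regret $O(N^{1-(1-2/q)^2}\log K)$. For continuous prices, $O(N^{2/q}\log K)$ is attainable.*

In Merton's jump-diffusion with bounded policies, every $q$ is allowed. With continuous prices and no hedging demand, as in the uncorrelated Heston model, $(X^{a^*})^3$ is a positive local martingale. The moment condition then holds for every $q<3$, at any horizon.

## 5 Conclusions

For a price taker facing bounded Sharpe ratios, learning the dynamic MV policy is no harder than regression over the policy class. The Sharpe ratio costs an additional subpolynomial factor, which we have identified up to constants for continuous prices. This answers the question of HJZ under Assumption 2.

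Our constants are large and have not been optimized. We assume continuous observation and trading, and we report no experiments. We do not know the exact subpolynomial factor under jumps, or a polynomial-time algorithm without Assumption 2. Price impact is outside our analysis.

## Appendix: Proofs of Statements

### A.1 Preliminary lemmas

For semimartingales $U,Z$, write $U\circ dZ=U_-dZ+d[U,Z]$. This equals $U\,dZ$ when $Z$ has finite variation. The product rule gives
$$d(UZ)=Z_-dU+U\circ dZ,\qquad (UV)\circ dZ=U_-(V\circ dZ)+V\,d[U,Z].\tag{5}$$
The second relation in (1) reads $L\circ dR^b\simeq L\,d[R^b,R^{a^*}]$.

**Lemma 1.** *Let Assumption 1 hold with $L_0<1$, and put $G^*=1-X^{a^*}_T$. Then $\mathrm{SR}^*=\mathrm{SR}(G^*)=(1/L_0-1)^{1/2}$. Every admissible gain $G$ satisfies*
$$\tfrac12\min_{z\in\mathbb R}\mathbb E_0(zG-G^*)^2\le \mathrm{SR}^*-\mathrm{SR}(G)\le\frac{2\,\big(\mathbb E_0(1-G)^2-L_0\big)}{L_0^{3/2}(1-L_0)^{1/2}}.\tag{6}$$
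*If the policy $a$ gives an admissible portfolio, then*
$$\mathbb E_0(X^a_T)^2-L_0=\mathbb E_0\int_0^TL\,(X^a_-)^2\,d[R^{a-a^*}].\tag{7}$$

*Proof.* Let $u$ be admissible and $X=1-R^u$. By (5) and (1),
$$d(LX^2)=X_-^2dL-2X_-\,L\circ dR^u+L\,d[R^u]\simeq L\,d[R^{u-X_-a^*}].$$
Localize, then use dominated convergence on the left and monotone convergence on the right. This gives
$$\mathbb E_0X_T^2=L_0+\mathbb E_0\int L\,d[R^{u-X_-a^*}],$$
which contains (7). It also shows that $G^*$ is the orthogonal projection of 1 onto the admissible gains. Hence
$$\mathbb E_0G=\mathbb E_0[GG^*],\qquad \mathbb E_0(G^*)^2=1-L_0,\qquad \mathbb E_0(1-G)^2-L_0=\mathbb E_0(G-G^*)^2.$$
These identities do not use $L_0<1$. In particular, $\mathrm{SR}^*>0$ forces $L_0<1$.

Let $\vartheta$ be the $L^2$ angle between $G$ and $G^*$, with $\cos\vartheta=0$ if $G=0$. Then $\mathrm{SR}(G)=f(\sqrt{1-L_0}\cos\vartheta)$, where $f(x)=x/\sqrt{1-x^2}$. On the relevant interval, $1\le f'\le L_0^{-3/2}$.

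If $G\neq 0$, then $2(1-\cos\vartheta)$ is the squared distance between the normalizations of $G$ and $G^*$. Therefore
$$\tfrac12\min_z\mathbb E_0(zG-G^*)^2\le(1-L_0)(1-\cos\vartheta)\le2\,\mathbb E_0(G-G^*)^2,$$
and this also holds for $G=0$. Now (6) follows. ∎

Assumptions 1 and 2 are in force from here through Section A.4. Let $L^a_t=\mathbb E[D^a_t\mid\mathcal F_t]$ be the optional projection of $D^a$.

**Lemma 2.** *For $a\in\mathcal A$, we have $dL^a\simeq L^a\,d[R^a]$ and $e^{-\rho^2T}\le L^a\le1$. Moreover, $L^{a^*}=L$.*

*Proof.* We have $D^a_t=1-\int_{(t,T]}D^a\,d[R^a]$. Since $[R^a]$ is adapted and increasing, we may replace $D^a$ by $L^a$ in this integral when we condition on $\mathcal F_t$. So $L^a-\int L^a\,d[R^a]$ is a martingale.

Fix $t$, and let $Y$ solve $dY=-Y_-d[R^a]$ on $[t,T]$ with $Y_t=1$. Then $0\le Y\le1$ and $Y_T=D^a_t$. The drift of $Y$ is at least $-\rho^2Y_-$, so $e^{\rho^2s}Y_s$ is a submartingale. This gives the lower bound. For $a=a^*$, (1) gives $d(LY)=Y_-dL+L\,dY\simeq0$. Hence $L_t=\mathbb E[Y_T\mid\mathcal F_t]$. ∎

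For $h,h'\in2\mathcal A$, put $H=[R^h,R^{h'}]-2R^h$. Its continuous martingale part is that of $-2R^h$, and $\Delta H=\Delta R^h(\Delta R^{h'}-2)$. Thus
$$d[H]\le16\,d[R^h],\qquad|\Delta H|\le8.\tag{8}$$
For $a\in\mathcal A$, let $\xi=\int_0^Te^{\beta t}D^a\,dH$. The choice $(h,h')=(b-b',b+b')$ gives $\xi=\ell(a;b)-\ell(a;b')$. The choice $h'=2b$ gives the derivative of $\ell(a;\cdot)$ at $b$ in the direction $h$.

**Lemma 3.** *There is $C_1=C_1(\rho,T)\ge1$ such that $\mathbb E_0\cosh\xi-1\le C_1\|h\|^2$. Consequently, for $|\eta|\le1$,*
$$\mathbb E_0\xi^2\le2C_1\|h\|^2,\qquad \mathbb E_0e^{\eta\xi}\le1+\eta\,\mathbb E_0\xi+2C_1\eta^2\|h\|^2.\tag{9}$$

*Proof.* By (3), $|\xi|\le2\sup|Z|$. Split $Z=B+M$ into its drift and martingale parts, and put $v=(h^\top\Sigma h)^{1/2}\le2\rho$. The drift of $H$ is $h^\top\Sigma h'-2h^\top\mu$, which is at most $4\rho v$ in absolute value. So $\sup B^2\le C\int v^2dt\le C$. By (8), $|\Delta M|\le C$ and $d\langle M\rangle\le Cv^2dt$.

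Let $\phi=\cosh-1$. After localization, Itô's formula gives
$$\mathbb E_0\phi(4M_t)\le C\,\mathbb E_0\int_0^t\cosh(4M_s)v_s^2\,ds\le C\|h\|^2+C\int_0^t\mathbb E_0\phi(4M_s)\,ds.$$
By Gronwall's inequality, $\mathbb E_0\phi(4M_T)\le C\|h\|^2$. Now $\phi(4x)=2\sinh^2(2x)$, and $|\sinh(2M)|$ is a submartingale. Doob's inequality therefore gives $\mathbb E_0\phi(4\sup|M|)\le C\|h\|^2$. By convexity,
$$\phi(\xi)\le\tfrac12\phi(4\sup|B|)+\tfrac12\phi(4\sup|M|),$$
which proves the first claim. Finally, (9) follows from $x^2\le2\phi(x)$ and
$$e^{\eta x}-1-\eta x\le\eta^2(e^{|x|}-1-|x|)\le2\eta^2\phi(x).\qquad∎$$

### A.2 Proof of Theorem 1

Let $y=L^a/L-1$. By Lemma 2 it is a bounded semimartingale with $y_T=0$. Put
$$U^2=\kappa\rho^2\,\mathbb E_0\int_0^Te^{\beta t}Ly^2\,dt,\qquad V^2=\mathbb E_0\int_0^Te^{\beta t}L\,d[y].$$
For every $b'\in\mathcal A$,
$$\mathbb E_0\int e^{\beta t}Ly_-^2\,d[R^{b'}]\le U^2.\tag{10}$$
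To see this, bound $L$ by 1, pass to the compensator of $[R^{b'}]$, and use $1\le\kappa L$. For continuous prices, (10) is immediate with $\kappa=1$.

**Step 1: an energy estimate.** By (5),
$$d(Ly^2)=2y_-\,d(Ly)-y_-^2\,dL+L\,d[y].$$
Since $Ly=L^a-L$, Lemma 2 and (1) give
$$d(Ly)\simeq Ly\,d[R^a]+L\,d[R^{a-a^*},R^{a+a^*}].$$
Hence
$$d(e^{\beta t}Ly^2)\simeq e^{\beta t}L\Big\{\beta y^2dt+d[y]+2y_-y\,d[R^a]-y_-^2\,d[R^{a^*}]+2y_-\,d[R^{a-a^*},R^{a+a^*}]\Big\}.$$
The process on the left is bounded. On the right, the $d[y]$ term is increasing and the other terms have integrable variation. By localization, $V<\infty$, and the expected integral of the right side equals $-L_0y_0^2\le0$.

At a jump, $y_-y=y_-^2+y_-\Delta y\ge-\frac14(\Delta y)^2$ and $0\le\Delta[R^a]\le1$. Away from the jumps of $y$, we have $y_-y\ge0$. Therefore
$$d[y]+2y_-y\,d[R^a]\ge\tfrac12\,d[y].$$
Bound the fourth term by (10). Bound the fifth by the Kunita–Watanabe inequality and (10), applied to $(a+a^*)/2\in\mathcal A$. Since $\beta=600\kappa\rho^2$, we obtain
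$$599\,U^2+\tfrac12V^2\le4\|a-a^*\|\,U.$$
It follows that
$$U\le\tfrac4{599}\|a-a^*\|,\qquad V\le\sqrt{\tfrac8{599}}\,\|a-a^*\|.\tag{11}$$

**Step 2: the expected loss.** Let $h=b-a^*$ and
$$H=[R^b]-[R^{a^*}]-2R^h=[R^h]+2[R^h,R^{a^*}]-2R^h.$$
By (1), $L\circ dH\simeq L\,d[R^h]$. Since $L^a=(1+y)L$, (5) gives
$$L^a\circ dH\simeq(1+y_-)L\,d[R^h]+L\,d[y,H].\tag{12}$$
Let $Z=\int e^{\beta t}dH$. By (3) and optional projection,
$$\mathbb E_0[\ell(a;b)-\ell(a;a^*)]=\mathbb E_0\Big[L^a_TZ_T-\int_0^TZ_-L^a\,d[R^a]\Big].$$
By (5) and Lemma 2,
$$d(L^aZ)-Z_-L^a\,d[R^a]\simeq e^{\beta t}L^a\circ dH.$$
The variables $\sup|Z|$, $[R^a]_T$ and $[H]_T$ have all moments, and $V<\infty$. So the local martingale omitted when we substitute (12) is a martingale. Thus
$$\mathbb E_0[\ell(a;b)-\ell(a;a^*)]-\|h\|^2=\mathbb E_0\int e^{\beta t}Ly_-\,d[R^h]+\mathbb E_0\int e^{\beta t}L\,d[y,H].$$

By Cauchy–Schwarz and (10), applied to $h/2$, the first term is at most $2U\|h\|$ in absolute value. By Kunita–Watanabe and (8), the second is at most $4V\|h\|$. By (11), $2U+4V\le0.48\,\|a-a^*\|$. ∎

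### A.3 Proof of Theorem 2

Put $x=\|a_n-a^*\|_n$ and $v=\|b-a^*\|_n$. Apply Theorem 1 to the pairs $(a_n,a_n)$ and $(a_n,b)$:
$$\mathbb E_0[\ell_n(a_n)-\ell_n(b)]\ge\tfrac12x^2-v^2-\tfrac12xv\ge\tfrac14x^2-\tfrac54v^2.$$
Summing over $n$ proves (4).

**Rule (a).** Let $\zeta_n(b)=\ell_n(b)-\ell_n(a_n)$ and $\Phi_n=\log\sum_b\pi_n(b)e^{-\eta\zeta_n(b)}$. The loss $\ell_n$ is quadratic and $a_n$ is the mean of $\pi_n$. With Lemma 2, this gives
$$\sum_b\pi_n(b)\,\mathbb E_0\zeta_n(b)=\sum_b\pi_n(b)\,\mathbb E_0\int e^{\beta t}L^{a_n}d[R^{b-a_n}]\ge e^{-\rho^2T}\sum_b\pi_n(b)\|b-a_n\|_n^2.$$
By (9) and $\log z\le z-1$, we get $\mathbb E_0\Phi_n\le0$ whenever $\eta\le e^{-\rho^2T}/(2C_1)$. The sum of the $\Phi_n$ telescopes, so for every $b\in\Pi$,
$$\sum_n\Phi_n\ge-\log K+\eta\sum_n\big(\ell_n(a_n)-\ell_n(b)\big).$$
The expected sum in (4) is therefore at most $\eta^{-1}\log K$.

**Rule (b).** Let $b$ have parameter $\bar\theta$, and put $\delta_n=\theta_n-\bar\theta$. Projection does not increase the $A_n$-distance to $\bar\theta$, so
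$$|\delta_{n+1}|^2_{A_n}\le|\delta_n|^2_{A_{n-1}}+(g_n^\top\delta_n)^2-2\eta^{-1}g_n^\top\delta_n+\eta^{-2}g_n^\top A_n^{-1}g_n.$$
Also $g_n^\top A_n^{-1}g_n\le\log(\det A_n/\det A_{n-1})$ and $|\delta_1|\le2$. Summing and using the convexity of $\ell_n$,
$$\sum_n\big(\ell_n(a_n)-\ell_n(b)\big)\le\sum_ng_n^\top\delta_n\le2\eta+\frac\eta2\sum_n(g_n^\top\delta_n)^2+\frac{\log\det A_N}{2\eta}.$$
By (9), $\mathbb E|g_n|^2\le Cp$. Hence $\mathbb E\log\det A_N\le p\log(1+CN)$ by Jensen's inequality. Again by (9),
$$\sum_n\mathbb E(g_n^\top\delta_n)^2\le4C_1\big(\mathrm{Err}_N+\mathrm{App}_N(b)\big).$$
Insert these bounds in (4). For $\eta\le1/(16C_1)$, the coefficient of $\mathrm{Err}_N$ on the right is at most $\frac12$, and that term can be absorbed on the left.

**Rule (c).** Condition on the policy $a$ used in the block of $2^k$ episodes. Let $\bar\xi(b')$ be the block average of $\ell_n(b')-\ell_n(a^*)$, and put
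$$W=\max_{b'\in\Pi}\Big\{|\bar\xi(b')-\mathbb E\bar\xi(b')|-\tfrac18\|b'-a^*\|^2\Big\}.$$
With $\eta=1/(16C_1)$, (9) and independence give $\mathbb E\exp(2^k\eta W)\le2K$. So $\mathbb EW\le C2^{-k}\log K$.

Let $x$, $x'$ and $v$ be the distances from $a^*$ to $a$, to the next policy and to $b$. The next policy has empirical loss no larger than that of $b$, so Theorem 1 gives
$$\tfrac78x'^2-\tfrac12xx'\le\tfrac98v^2+\tfrac12xv+2W.$$
Use $\frac12xx'\le\frac12x'^2+\frac18x^2$ and $\frac12xv\le\frac1{64}x^2+4v^2$ to obtain
$$x'^2\le\tfrac38x^2+14v^2+\tfrac{16}3W.$$
Thus the total expected error $e_k$ of block $k$ satisfies
$$e_{k+1}\le\tfrac34e_k+C(2^kv^2+\log K),\qquad e_0\le C.$$
Summing over $k\le\log_2N$ finishes the proof. ∎

### A.4 Proof of Theorem 3

Let $a\in\mathcal A$, and let $M$ be the martingale part of $R^a$. Then $|\Delta M|\le1$, $\langle M\rangle_T\le\rho^2T$, and
$$0\le X^a\le e^{-R^a}\le e^{\rho^2T}e^{-M}.$$
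The standard exponential supermartingale gives $\mathbb E_0e^{-rM_T}\le e^{\rho^2T\Psi(r)}$ for $r\ge0$. Here $\Psi(r)=e^r-1-r$ in general, and $\Psi(r)=r^2/2$ for continuous prices. By Doob's inequality, $\bar X=\sup_tX^a_t$ satisfies
$$(\mathbb E_0\bar X^{2q})^{1/q}\le C\exp\big(\rho^2T\Psi(2q)/q\big),\qquad q\ge1,$$
with $C$ independent of $q$. In particular, the portfolio is admissible.

Let $I_n=\int(a_n-a^*)^\top\Sigma(a_n-a^*)\,dt$. Then $I_n\le4\rho^2T$ and $\sum_n\mathbb EI_n\le CN\varepsilon$. Also $e^{-\rho^2T}\le L_0\le(1+s_0^2)^{-1}$. Apply (6) and (7), and then Hölder's inequality jointly over the episode index and the sample point. For $q>1$,
$$\mathrm{Reg}_N\le C\sum_n\mathbb E[\bar X_n^2I_n]\le CN\exp\big(\rho^2T\Psi(2q)/q\big)\,\varepsilon^{1-1/q}.$$
The choice $q=1/\delta$ proves the first claim.

For continuous prices and $\varepsilon<1$, the bound equals $CN\varepsilon\exp\big(2q\rho^2T+q^{-1}\log(1/\varepsilon)\big)$. Take
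$$q=1+\sqrt{\log(1/\varepsilon)/(2\rho^2T)}.$$
For $\varepsilon\ge1$, use $\mathrm{Reg}_N\le CN$. ∎

### A.5 Proof of Theorem 4

Under $Q$, let $R$ and $W'$ be independent observable Brownian motions. For a predictable $\lambda$ with $|\lambda_t|=\rho$, let $P^\lambda$ be the law under which $R$ has drift $\lambda$. Then (1) holds with $a^*=\lambda$ and $L_t=e^{-\rho^2(T-t)}$, and
$$\frac{dP^\lambda}{dQ}=\frac{L_0}{X^\lambda_T},\qquad \frac{dP^{-\lambda}}{dQ}=X^\lambda_T.$$
Write $\mathrm{gap}_\lambda(G)$ for $\mathrm{SR}^*-\mathrm{SR}(G)$ under $P^\lambda$. The squared Hellinger distance between the reversed markets $P^{-\lambda}$ and $P^{-\lambda'}$ is
$$\mathcal H(\lambda,\lambda')=\mathbb E_Q\Big(\sqrt{X^\lambda_T}-\sqrt{X^{\lambda'}_T}\Big)^2\le2.$$

**Lemma 4.** *Suppose $\lambda$ and $\lambda'$ equal the same constant on $[0,T/2]$. Then every gain $G$ that is admissible in both markets satisfies*
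$$\mathrm{gap}_\lambda(G)+\mathrm{gap}_{\lambda'}(G)\ge c\,\mathcal H(\lambda,\lambda').$$

*Proof.* Write $X=X^\lambda_T$, $X'=X^{\lambda'}_T$ and $Y=X^\lambda_{T/2}=X^{\lambda'}_{T/2}$. Let $|f|_\lambda^2=L_0\mathbb E_Q[f^2/X]$ be the squared $L^2(P^\lambda)$ norm. Define the linear functional
$$\varphi(f)=\frac{\mathbb E_Q[f\,1_{\{Y<1\}}]}{\mathbb E_Q(1-Y)^+}.$$
Both $X^\lambda$ and $X^{\lambda'}$ are $Q$-martingales, so $\varphi(1-X)=\varphi(1-X')=1$. By Cauchy–Schwarz, $|\varphi(f)|\le C_2|f|_\lambda$, and likewise for $\lambda'$, with $C_2=C_2(\rho,T)$.

Let $\gamma^2$ be twice the sum of the two gaps. If $C_2\gamma>\frac12$, the claim follows from $\mathcal H\le2$. Otherwise, (6) gives a number $z$ with $|zG-(1-X)|_\lambda\le\gamma$. Then $|z\varphi(G)-1|\le C_2\gamma\le\frac12$. Hence $\hat X=1-G/\varphi(G)$ satisfies
$$|\hat X-X|_\lambda\le2(1+C_2)\gamma.$$
The variable $\hat X$ does not depend on the market, and the same bound holds for $|\hat X-X'|_{\lambda'}$. Therefore
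$$C\gamma^2\ge\mathbb E_Q\Big[\frac{(\hat X-X)^2}{X}+\frac{(\hat X-X')^2}{X'}\Big]\ge\mathbb E_Q\frac{(X-X')^2}{X+X'}\ge\mathcal H(\lambda,\lambda').\qquad∎$$

**Reduction to testing.** We use Birgé's lemma (Massart, 2007, Corollary 2.18) in the following form. If $K\ge2$, the events $E_1,\dots,E_K$ are disjoint, and $\mathrm{KL}(P_j\|P_1)\le\frac12\log K$ for all $j$, then $\min_jP_j(E_j)\le2e/(2e+1)$.

Suppose $\lambda^1,\dots,\lambda^K$ are as in Lemma 4 and satisfy, for $i\ne j$,
$$N\,\mathrm{KL}(P^{\lambda^i}\|P^{\lambda^j})\le\tfrac12\log K,\qquad \mathcal H(\lambda^i,\lambda^j)\ge\mathcal H_0.\tag{13}$$
Fix an algorithm. Given the past data and its random seed, let $S_j$ be the sum of the gaps that its $N$ strategies have in market $j$. By Lemma 4, $S_i+S_j\ge cN\mathcal H_0$. So the events $\{S_j<cN\mathcal H_0/2\}$ are disjoint. Birgé's lemma then gives $\mathrm{Reg}_N\ge c'N\mathcal H_0$ in at least one market. It remains to construct families satisfying (13).

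**Proof of (i).** Put $\varepsilon=\log K/N$, which is small by assumption. Set
$$\Lambda=\log(1/\varepsilon),\qquad \tau=T/\sqrt\Lambda\le T/2,\qquad t_0=T-\tau.$$
Let $x$ be the standard normal quantile with upper tail probability $\alpha=\varepsilon/(2\rho^2\tau)$, and define
$$\Gamma=\{R_{t_0}\le\rho t_0-x\sqrt{t_0}\}.$$
Let $\varsigma_1,\dots,\varsigma_K$ be independent fair signs that are functions of $W'_{t_0}$. Put $\lambda^j=\rho\varsigma_j$ on $\Gamma\times(t_0,T]$ and $\lambda^j=\rho$ elsewhere. This drift is a function of time and the factor $(R,W')_{t\wedge t_0}$.

In every market, $\Gamma$ has probability $\alpha$, and any two drifts differ on half of it. So the divergence per episode is
$$\tfrac12\cdot\tfrac\alpha2\cdot(2\rho)^2\tau=\varepsilon/2,$$
as (13) requires. On $\mathcal F_{t_0}$, the density of the reversed market with respect to the true one is $e^{-2\rho R_{t_0}}$. Conditioning on $\mathcal F_{t_0}$ gives
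$$\mathcal H(\lambda^i,\lambda^j)=P^{-\lambda^i}(\Gamma)\,\big(1-e^{-\rho^2\tau/2}\big)\ge c\,\tau\alpha\exp\big(2\rho x\sqrt{t_0}\big).$$
Gaussian tail bounds give $x^2=2\Lambda-O(\log\Lambda)$, so $x=\sqrt{2\Lambda}-o(1)$. Also $\sqrt{t_0}\ge\sqrt T(1-\Lambda^{-1/2})$. Hence
$$2\rho x\sqrt{t_0}\ge\sqrt{8\rho^2T\Lambda}-C,$$
and (13) holds with $\mathcal H_0=c\,\omega(\varepsilon)$.

**Proof of (ii).** Here constants may also depend on $s$ and $m$. Let $W'$ be $m$-dimensional, and obtain $F$ by applying the normal distribution function to each coordinate. On $\mathcal D=[T/2,T]\times[\frac14,\frac34]^m$, the density of $F_t$ is bounded above and below. For $|f|\le1$ supported in $\mathcal D$, put
$$\lambda^f_t=\rho\,\big(\cos f(t,F_t),\ \sin f(t,F_t)\big).$$
Conditioning on $W'$ gives
$$\mathrm{KL}=\tfrac12\mathbb E\!\int|\lambda^f-\lambda^{f'}|^2dt,\qquad \mathcal H=2-2\,\mathbb E\exp\Big(-\tfrac18\!\int|\lambda^f-\lambda^{f'}|^2dt\Big).$$
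Both are within constant factors of $\int_{\mathcal D}(f-f')^2$.

Fill $\mathcal D$ with disjoint smooth bumps of width $r$ and height $c_0r^s$. Switch them on and off according to a Varshamov–Gilbert code (Tsybakov, 2009, Section 2.6). This gives $K$ functions in a fixed Hölder ball, with $\log K\ge cr^{-(m+1)}$ and pairwise squared $L^2$ distances of order $c_0^2r^{2s}$. The corresponding drifts also lie in a fixed Hölder ball. Take $r=N^{-1/(2s+m+1)}$ and $c_0$ small. Then (13) holds with $\mathcal H_0=cr^{2s}$. ∎

### A.6 Proof of Proposition 1

Fix $B>1$ and $B'\ge1$. In episode $n$, stop each policy $b$ when $|X^b|$ first reaches $B$, and let $Y^b_n$ be the stopped terminal value. The stopped process is bounded by $BJ_n$, so its portfolio is admissible.

Call episode $n$ *good* if $J_n\le B'$. The agent holds the mixture of the stopped portfolios with weights
$$\pi_n(b)\propto\exp\Big(-\eta\sum_{i<n,\ i\text{ good}}(Y^b_i)^2\Big),\qquad\eta=\frac1{2(BB')^2}.$$
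Her gain is $1-Y_n$, where $Y_n=\sum_b\pi_n(b)Y^b_n$.

The function $y\mapsto e^{-\eta y^2}$ is concave on $[-BB',BB']$. So in good episodes, $e^{-\eta Y_n^2}\ge\sum_b\pi_n(b)e^{-\eta(Y^b_n)^2}$. Multiplying these inequalities gives
$$\sum_{n\text{ good}}Y_n^2\le\sum_{n\text{ good}}(Y^{a^*}_n)^2+2(BB')^2\log K.$$
In the other episodes, $Y_n^2\le B^2J_n^2$. In every episode,
$$(Y^{a^*}_n)^2\le(X^{a^*}_T)^2+(\bar X^*_n)^21_{\{\bar X^*_n\ge B\}}.$$
By (6) and the moment assumption,
$$\mathrm{Reg}_N=O\big((BB')^2\log K+NB^{2-q}+NB^2B'^{\,2-q}\big).$$
Take $B'=N^{1/q}$ and $B=N^{(1-2/q)/q}$. For continuous prices $J_n=1$, so the last term is absent, and we take $B'=1$ and $B=N^{1/q}$. ∎
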